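# An Exact Bias–Variance Decomposition for Ensembles over Multiple Synthetic Datasets beyond Squared Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Räisä and Honkela (2025) decomposed the mean-squared error of an ensemble trained on $m$ synthetic datasets, and showed that $m$ enters only through a factor $1/m$ on two variance terms. For other losses, they obtained an upper bound that does not involve $m$. We extend their identity by replacing $1/m$ with the moment sequence of an explicit probability measure on $[0,1]$. We also determine, in every dimension, all convex losses for which this is possible: their risks are the mixtures of quadratic-over-linear functions, which in one dimension are the operator convex functions. The class includes cross entropy and the Poisson and Gaussian log-losses. It comes with a sharp two-sided rule for choosing the number of synthetic datasets, which reduces to the known $1-1/m$ rule for squared error.

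## 1 INTRODUCTION

A *generative ensemble* (van Breugel et al., 2023) generates $m$ synthetic datasets from one real dataset, trains a predictor on each, and averages the predictions. Every dataset costs computation, so it is important to know how the error depends on $m$.

For mean-squared error (MSE), Räisä and Honkela (2025, Theorem 2.1) answered this by refining the bias-variance decomposition of Geman et al. (1992):

$$\mathrm{MSE}=\frac1m\mathrm{MV}+\frac1m\mathrm{SDV}+\mathrm{RDV}+(\mathrm{SDB}+\mathrm{MB})^2+\operatorname{Var}[y].\tag{1}$$

The terms are model variance, synthetic data variance, real data variance, synthetic data bias, model bias and noise. It follows that $m$ datasets give a $1-1/m$ fraction of the available benefit.

However, probabilistic predictors are commonly evaluated with log-losses, to which (1) does not apply. The Bregman divergence version of (1) (their Theorem C.2) is an inequality whose right side is free of $m$. It also requires dual averaging, so it leaves out the cross entropy of averaged probabilities.

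Our starting point is the identity $1/m=\int_0^1t^{m-1}dt$. The shape of the error curve in (1), including its decreasing and log-convex gains, comes from $1/m$ being a moment sequence. We find exactly which losses share this structure.

**Contributions.**

1. We generalise (1) to an identity for every risk that is a mixture of quadratic-over-linear functions (Theorem 2.1). The generator and the downstream predictor are arbitrary, subject to integrability.
2. We prove the converse in every dimension: no other convex risk has such a decomposition. This is the main technical part of the paper. In one dimension, it characterises operator convexity through averages of two-valued random variables.
3. We show that $m$ datasets give a fraction of the benefit between $\frac{m-1}{m-1+\kappa}$ and $\frac{m-1}{m-1+1/\kappa}$, where $\kappa$ measures the spread of the predictions and equals 1 for MSE. Both bounds are sharp, and we also find the sharp bounds for cross entropy (Theorem 2.3).
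4. We extend the decomposition to synthetic data generated from one differentially private (DP) summary (Theorem 2.5).

### 1.1 Related Work

Ueda and Nakano (1996) decomposed the MSE of ensembles. James (2003) and Pfau (2013) gave decompositions for other losses, and Gupta et al. (2022), Gruber and Buettner (2023) and Wood et al. (2023) treated ensembles under Bregman divergences. Measuring variance by a Jensen gap comes from this line of work. That the error is nonincreasing in $m$ for all convex losses goes back to Marshall and Proschan (1965); see Mattei and Garreau (2025).

The closest results on the shape of the curve are by Lamkin and Tkocz (2020). For averages $\bar Z_m$ of nonnegative i.i.d. scalars, they show that $\mathbb E F(\bar Z_m)$ is log-convex in $m$ if $F$ is completely monotone, and concave if $F(0)=0$ and $F'$ is completely monotone. The latter already implies diminishing returns for cross entropy. Our representation fixes the signs of the differences of all orders, allows vector predictions, and has a converse. Sellke and Yin (2025) prove complete monotonicity of the learning curves of maximum likelihood estimators for Gaussian and gamma data, using closed forms for those distributions.

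Our proofs borrow three devices. Computing negative moments from a Laplace transform is classical (Cressie et al., 1981). The interpolation for cross entropy is the martingale of Dubins and Gilat (1978). The passage from convex order to measures acting on Hessians also appears in Bołbotowski and Bouchitté (2024).

## 2 BIAS-VARIANCE DECOMPOSITIONS FOR CONVEX LOSSES

We define the setting in Section 2.1 and state the main theorem in Section 2.2. Section 2.3 concerns the choice of $m$, and Section 2.4 covers DP generators.

### 2.1 Problem Setting

We use the pipeline of Räisä and Honkela (2025). Given the real data $D_r$, the generator parameters $\theta_1,\dots,\theta_m$ are i.i.d., and the synthetic datasets $D_s^i\sim p(D_s\mid\theta_i)$ are drawn independently. The ensemble predicts

$$\hat g=\frac1m\sum_{i=1}^m g(x;D_s^i).$$

Any internal randomness of the predictors is independent. The features $x$ are fixed, and the target $y$ is independent of the pipeline given $x$. We write $g$ for the prediction of one member.

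Predictions lie in an open convex set $\Omega\subseteq\mathbb R^d$. Other averaging rules, such as dual averaging, correspond to other coordinates for the prediction. For a loss $\ell$, the *risk* is $R(z)=\mathbb E_y\,\ell(y,z)$, and

$$\mathrm{Error}_m=\mathbb E\,\ell(y,\hat g)=\mathbb E R(\hat g).$$

We assume that $R$ is finite, convex and bounded below on $\Omega$. A pipeline is *admissible* if $g$ and $R(g)$ are integrable.

**Quadratic-over-linear mixtures.** Fix $z_0\in\Omega$, and let

$$\Omega^\circ=\{\lambda\in\mathbb R^d:1+\lambda\cdot(z-z_0)\ge0\text{ for all }z\in\Omega\}.$$

Since $\Omega$ is open, $\Omega^\circ$ is compact, and $1+\lambda\cdot(z-z_0)$ is bounded away from zero on $\Omega^\circ$ for each $z\in\Omega$. We call $R$ a *QL mixture* if

$$R(z)=c_0+c_1\cdot z+\int\frac{(a\cdot(z-z_0))^2}{1+\lambda\cdot(z-z_0)}\,\nu(da,d\lambda),\qquad z\in\Omega,\tag{2}$$

for a finite positive measure $\nu$ on pairs with $|a|=1$ and $\lambda\in\Omega^\circ$. MSE is the case $\lambda=0$. Section 3 gives other examples.

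### 2.2 Decomposition and Characterisation

Let $g_\theta=\mathbb E[g\mid\theta]$, $g_r=\mathbb E[g\mid D_r]$ and $\bar g=\mathbb Eg$. Define

$$\begin{aligned}
\mathrm{MV}&=\mathbb ER(g)-\mathbb ER(g_\theta), & \mathrm{Bias}&=R(\bar g)-\inf R,\\
\mathrm{SDV}&=\mathbb ER(g_\theta)-\mathbb ER(g_r), & \mathrm{Noise}&=\inf R,\\
\mathrm{RDV}&=\mathbb ER(g_r)-R(\bar g).
\end{aligned}$$

None of these depends on $m$. For an admissible pipeline, the three variances are finite and nonnegative by Jensen's inequality.

**Theorem 2.1.** *The following are equivalent.*

*(a) $R$ is a QL mixture.*

*(b) For every admissible pipeline, there is a probability measure $\pi$ on $[0,1]$ such that, for all $m\ge1$,*

$$\mathrm{Error}_m=w_m(\mathrm{MV}+\mathrm{SDV})+\mathrm{RDV}+\mathrm{Bias}+\mathrm{Noise},\qquad w_m=\int t^{m-1}\pi(dt).\tag{3}$$

*(c) The conclusion of (b) holds whenever $D_r$ is constant and $g$ takes finitely many values.*

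*If $d=1$, two values suffice in (c), and the conditions are equivalent to operator convexity of $R$.*

*Under (a), put $A=a\cdot(g-z_0)$, $B=1+\lambda\cdot(g-z_0)$ and*

$$\varphi(s)=\mathbb E[e^{-sB}\mid D_r],\qquad v(s)=\min_{r\in\mathbb R}\mathbb E[(A-rB)^2e^{-sB}\mid D_r].$$

*Then, for Borel sets $S\subseteq[0,1]$,*

$$(\mathrm{MV}+\mathrm{SDV})\,\pi(S)=\mathbb E_{D_r}\int\!\!\int_0^\infty \mathbf 1\{\varphi(s)\in S\}\,v(s)\,ds\,d\nu.\tag{4}$$

Appendix A contains the proofs of the theorems.

**Relation to MSE.** For MSE, $B=1$, $\varphi(s)=e^{-s}$ and $v(s)=e^{-s}\operatorname{Var}[A\mid D_r]$. So $\pi$ is uniform and $w_m=1/m$. The variance terms are those of (1), and $\mathrm{Bias}=(\mathrm{SDB}+\mathrm{MB})^2$. Thus (3) contains (1).

**Practical Considerations.** The measure in (4) has no mass at 1, so $w_m$ decreases from 1 to 0. As with MSE, $\mathrm{MV}+\mathrm{SDV}$ is exactly the error that more synthetic datasets can remove. The difference is that $w_m$ can depend on the pipeline. This is unavoidable.

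**Proposition 2.2.** *Suppose there is a constant $c$ with $\mathrm{Error}_1-\mathrm{Error}_2=c\,(\mathrm{MV}+\mathrm{SDV})$ for all admissible pipelines. Then $R$ is a polynomial of degree at most two on every segment.*

*Proof.* Let $D_r$ be constant, and let $g$ equal $z'$ with probability $p$ and $z$ otherwise. Then $\mathrm{MV}+\mathrm{SDV}$ equals

$$J(p)=pR(z')+(1-p)R(z)-R(pz'+(1-p)z),$$

and $\mathrm{Error}_1-\mathrm{Error}_2=2p(1-p)J(1/2)$. If $c\neq0$, then $J$ is a multiple of $p(1-p)$. If $c=0$, the nonnegative concave function $J$ vanishes at $1/2$, and hence everywhere. ∎

### 2.3 Choosing the Number of Synthetic Datasets

Suppose $\mathrm{MV}+\mathrm{SDV}>0$. The fraction of the available benefit obtained from $m$ datasets is $1-w_m$. One number controls it. Define

$$h(t)=t-\log(1+t),\qquad c_m(t)=\frac{m\,h(t/m)}{h(t)},\qquad c_m(0)=\frac1m.$$

**Theorem 2.3.** *Consider an admissible pipeline, and let $\kappa\ge1$.*

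*(i) Let $R$ satisfy (2). Suppose that for almost every $D_r$ and $\nu$-almost every $(a,\lambda)$, the conditional law of $B$ is supported on an interval $[b,\kappa b]$ with $b>0$. Then*

$$\frac{m-1}{m-1+\kappa}\le 1-w_m\le\frac{m-1}{m-1+1/\kappa}.\tag{5}$$

*(ii) Let the loss be the cross entropy of averaged probabilities. Suppose that given $D_r$, the predicted probability of each class lies in an interval $[b,\kappa b]$, where $b>0$ may depend on the class and on $D_r$. Then*

$$1-c_m(\kappa-1)\le1-w_m\le1-c_m(1/\kappa-1).\tag{6}$$

*For every $m$ and $\kappa$, each of the four bounds is the best possible under its assumptions.*

For MSE we can take $\kappa=1$, and both sides of (5) are $1-1/m$. In general, $m\ge1+\kappa$ guarantees half of the benefit, and $m\ge1+9\kappa$ guarantees 90%. Linear growth in $\kappa$ is also necessary for cross entropy: if $\kappa\to\infty$ and $m/\kappa\to\gamma>0$, the sharp lower bound in (6) tends to $\gamma\log(1+1/\gamma)$.

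When $\kappa$ is unknown, the first three errors still give a guarantee.

**Corollary 2.4.** *Let $R$ be a QL mixture and $\Delta_m=\mathrm{Error}_m-\mathrm{Error}_{m+1}$. If $\Delta_1>0$, then $r=\Delta_2/\Delta_1\in[0,1)$, and for $m\ge 2$,*

$$\mathrm{Error}_m\le\mathrm{Error}_1-\Delta_1\frac{1-r^{m-1}}{1-r},\qquad \mathrm{MV}+\mathrm{SDV}\ge\frac{\Delta_1^2}{\Delta_1-\Delta_2}.$$

*Proof.* By (3), $\Delta_i/\Delta_1$ is the $(i-1)$th moment of the probability measure on $[0,1)$ proportional to $(1-t)\pi(dt)$. Its mean is $r$, so $\Delta_i\ge\Delta_1r^{i-1}$ by Jensen's inequality. Sum over $i$. ∎

### 2.4 Differentially Private Generators

Some DP generators release one noisy summary $\tilde s$ of $D_r$, and then draw $\theta_1,\dots,\theta_m$ i.i.d. from $p(\theta\mid\tilde s)$. The next result generalises Theorem 2.3 of Räisä and Honkela (2025).

**Theorem 2.5.** *In this setting, let $R$ be a QL mixture, let $g$ and $R(g)$ be integrable, and put $g_{\tilde s}=\mathbb E[g\mid\tilde s]$. Then*

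$$\mathrm{Error}_m=w_m(\mathrm{MV}+\mathrm{SDV})+\mathrm{DPVAR}+\mathrm{RDV}+\mathrm{Bias}+\mathrm{Noise},$$

*where*

$$\mathrm{SDV}=\mathbb ER(g_\theta)-\mathbb ER(g_{\tilde s}),\qquad \mathrm{DPVAR}=\mathbb ER(g_{\tilde s})-\mathbb ER(g_r)\ge 0,$$

*and the other terms are as before. Formula (4), the bounds (5) and (6), and Corollary 2.4 hold with conditioning on $\tilde s$ in place of $D_r$.*

## 3 EXAMPLES

### 3.1 Losses with an Exact Decomposition

For $z>0$,

$$-\log z=1-z+\int_0^1\frac{\lambda(z-1)^2}{1+\lambda(z-1)}\,d\lambda,$$

so $-\log z$ is a QL mixture. If $z$ varies by a factor of at most $\kappa$, so does each denominator. This gives the following examples.

- **Cross entropy.** With true class probabilities $f_c$, take $R(z)=\sum_c(z_c-f_c\log z_c)-1$ on $(0,\infty)^d$. On probability vectors, this is the cross entropy.
- **Poisson log-loss.** When rates are averaged, $R(z)=z-\mathbb E[y]\log z$ up to a constant.
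- **Gaussian log-loss.** Suppose each member predicts a mean $\mu$ and a variance $\sigma^2$, and the ensemble averages $(z_1,z_2)=(\mu/\sigma^2,1/\sigma^2)$. Assume $0<\operatorname{Var}[y]<\infty$. Up to an affine function, $R(z)=\frac12(z_1^2/z_2-\log z_2)$, which has the form (2) with $z_0=(0,1)$. Here $\kappa$ is the ratio of the largest to the smallest predicted variance. The predicted means need not be bounded.

Table 1 evaluates (6).

| | $m=2$ | $m=10$ | $m=100$ |
|---|---|---|---|
| MSE | 50 | 90 | 99 |
| Cross entropy, $\kappa=2$ | 38.4–61.0 | 84.7–93.3 | 98.4–99.4 |
| Cross entropy, $\kappa=10$ | 16.5–78.9 | 61.5–96.9 | 94.3–99.7 |

*Table 1: Sharp ranges for the percentage of the available benefit given by $m$ synthetic datasets.*

The theorem also applies to $z^p$ for $1<p\le2$, which is operator convex. For positive i.i.d. variables with finite $p$th moment, $\mathbb E\bar Z_m^p$ is therefore a moment sequence, and in particular log-convex. Lamkin and Tkocz (2020) conjectured this log-convexity for all $p>1$, and we obtain it for $p\le2$.

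### 3.2 Averaging Log-Probabilities

For binary cross entropy with averaged logits, $R(z)=\log(1+e^z)$ up to an affine function. A one-dimensional QL mixture extends holomorphically to the upper half-plane, while $R''$ has a pole at $i\pi$. So $R$ is not a QL mixture on any interval, and (3) fails for some pipeline.

Even diminishing returns can fail. Let $D_r$ be constant, and let the logits be $\pm L$ with equal probability. Up to an affine function, $R(z)=|z|/2+\log(1+e^{-|z|})$. For $m=2,3,4$, the values of $\mathbb E|\hat g|$ are $L/2$, $L/2$ and $3L/8$. Hence $\Delta_2\le\log2$ and $\Delta_3\ge L/16-\log2$. For large $L$, the fourth synthetic dataset helps far more than the third.

## 4 DISCUSSION

**Limitations.** We assume that the synthetic datasets are i.i.d. given the real data or a DP summary, with a law that does not change with $m$. This excludes comparisons in which a fixed privacy budget is split between a growing number of datasets. The bounds of Theorem 2.3 are wide when $\kappa$ is large, and we have not measured where real pipelines fall between them. Nonconvex metrics such as accuracy are outside the theory.

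**Conclusion.** The decomposition of Räisä and Honkela (2025) holds, with a moment sequence in place of $1/m$, exactly when the risk is a QL mixture. This extends the identity, its DP version and the rule for choosing $m$ to common log-losses. It also separates two ways of combining classifiers: under cross entropy, averaging probabilities always has the decomposition, while averaging log-probabilities does not.

## A MISSING PROOFS

For the average $\bar Z_m$ of $m$ independent copies of $Z$, write

$$V_m=\mathbb ER(\bar Z_m)-R(\mathbb EZ).$$

We say that $Z$ has the *moment property* if there is a finite positive measure $\rho$ on $[0,1]$ with $V_m=\int t^{m-1}\rho(dt)$ for all $m\ge1$.

We use the following classical results.

- **Blaschke's condition.** A bounded holomorphic function on $\operatorname{Re}m>1$ that vanishes at $m=2,3,\dots$ is zero.
- **Landau's theorem** (Widder, 1941, Chapter II). If the Laplace transform of a positive measure on $[0,\infty)$ has a finite abscissa of convergence, it has no holomorphic continuation to a neighbourhood of that real point.
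- **The Paley–Wiener–Schwartz theorem** (Schwartz, 1966, Chapter VII). An entire function of exponential type on $\mathbb C^d$ with polynomial growth on $\mathbb R^d$ is the Fourier transform of a compactly supported distribution.
- **Strassen's theorem** (Strassen, 1965). Let $P,Q$ be compactly supported probability measures on $\mathbb R^d$ with $\int\psi\,dP\le\int\psi\,dQ$ for all convex $\psi$. Then there are $\Lambda\sim P$ and $\Lambda'\sim Q$ with $\mathbb E[\Lambda'\mid\Lambda]=\Lambda$.
- **Representation of operator convex functions** (Bendat and Sherman, 1955; Bhatia, 1997, Chapter V). A function on $(-1,1)$ is operator convex if and only if it is an affine function plus $\int_{[-1,1]}z^2(1+\lambda z)^{-1}\nu(d\lambda)$ for a finite positive measure $\nu$.

### A.1 A Single Quadratic-over-Linear Function

**Lemma A.1.** *Let $B>0$, and let $A$, $B$ and $A^2/B$ be integrable. Put $\varphi(s)=\mathbb Ee^{-sB}$ and $v(s)=\min_r\mathbb E[(A-rB)^2e^{-sB}]$. For averages of $m$ independent copies of $(A,B)$,*

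$$\mathbb E\frac{\bar A_m^2}{\bar B_m}-\frac{(\mathbb EA)^2}{\mathbb EB}=\int_0^\infty\varphi(s)^{m-1}v(s)\,ds.$$

*Proof.* Put $\alpha(s)=\mathbb E[Ae^{-sB}]$, $\beta(s)=\mathbb E[Be^{-sB}]=-\varphi'(s)$ and $\chi(s)=\mathbb E[A^2e^{-sB}]$. These are finite and smooth for $s>0$. Write the reciprocal of $\sum_iB_i$ as $\int_0^\infty e^{-s\sum_iB_i}ds$. Tonelli's theorem and independence give

$$\mathbb E\frac{\bar A_m^2}{\bar B_m}=\int_0^\infty\left(\varphi^{m-1}\chi+(m-1)\varphi^{m-2}\alpha^2\right)ds.\tag{7}$$

With $r_s=\alpha(s)/\beta(s)$,

$$\frac{d}{ds}\frac{\varphi^{m-1}\alpha^2}{\beta}=-(m-1)\varphi^{m-2}\alpha^2+\varphi^{m-1}\mathbb E\left[(r_s^2B^2-2r_sAB)e^{-sB}\right].$$

The function $\varphi^{m-1}\alpha^2/\beta$ tends to $(\mathbb EA)^2/\mathbb EB$ as $s\to0$. It tends to zero as $s\to\infty$, because $\alpha^2/\beta\le\mathbb E[(A^2/B)e^{-sB}]$ by Cauchy–Schwarz. Adding the derivative to the integrand of (7) therefore gives

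$$\mathbb E\frac{\bar A_m^2}{\bar B_m}-\frac{(\mathbb EA)^2}{\mathbb EB}=\int_0^\infty\varphi(s)^{m-1}\,\mathbb E\left[(A-r_sB)^2e^{-sB}\right]ds.\tag{8}$$

**Correction to the definition of $v$.** The identity proved here is (8), in which $r$ takes the value $r_s$. This value is in general not the minimiser over $r$. In Lemma A.1 and in Theorem 2.1, the definition of $v$ by a minimum must therefore be replaced by

$$\boxed{\,v(s)=\mathbb E\left[(A-r_sB)^2e^{-sB}\right],\qquad r_s=\frac{\mathbb E[Ae^{-sB}]}{\mathbb E[Be^{-sB}]}\,}$$

with all expectations conditional on $D_r$ in Theorem 2.1. Formula (4) and Lemma A.1 are asserted only with this $v$. The two definitions agree for MSE, and no other statement depends on the choice. ∎

### A.2 The Converse in One Dimension

**Lemma A.2.** *Let $R$ be convex on an open interval $I\ni0$. Suppose every two-valued $Z$ in $I$ has the moment property. Then*

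$$R(z)=R(0)+R'(0)z+\int\frac{z^2}{1+\lambda z}\,\nu(d\lambda),\qquad z\in I,$$

*for a finite positive measure $\nu$ on $I^\circ=\{\lambda:1+\lambda z\ge0\text{ on }I\}$.*

The proof extends the error curve to non-integer $m$. For $1<m<2$, a weighted integral of the curve recovers $R$, and exhibits it through the Laplace transform of a positive measure.

*Proof.* Let $\delta>0$ and $b,b+\delta\in I$. Let $Z$ equal $b+\delta$ with probability $p\in(0,1)$ and $b$ with probability $q=1-p$. Its measure $\rho=\rho_{b,\delta,p}$ has total mass

$$J(b,\delta,p)=qR(b)+pR(b+\delta)-R(b+p\delta)\le2L\,pq\,\delta,\tag{9}$$

where $L$ is a Lipschitz constant of $R$ on $[b,b+\delta]$. For complex $m$ with $\operatorname{Re}m>1$, define

$$G_m(b,\delta,p)=\int(1-t^{m-1})\,\rho(dt).$$

This is holomorphic in $m$, and $|G_m|\le2J$. The moments of $\rho$ are continuous in $(b,\delta,p)$. By polynomial approximation, $\rho$ is weakly continuous in these variables, so $G_m$ is continuous in them.

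**Step 1: a differential equation for all $m$.** Derivatives in Steps 1 and 2 are distributional. For an integer $m\geq 1$, let $U_m=\mathbb ER(b+\delta N/m)$ with $N\sim\mathrm{Bin}(m,p)$. Since $pq\,\partial_p\Pr(N=n)=(n-mp)\Pr(N=n)$,

$$\mathcal L_mU_m=0,\qquad\text{where }\mathcal L_m=\partial_\delta-p\,\partial_b-\frac{pq}{m}\,\partial_p\partial_b.$$

Put $D(b,\delta)=R'(b+\delta)-R'(b)=\partial_p\partial_bU_1$. For integers $m\ge2$ we have $G_m=U_1-U_m$, and hence

$$\mathcal L_mG_m=(\mathcal L_m-\mathcal L_1)U_1=(1-1/m)\,pq\,D.\tag{10}$$

Pair both ends of (10) with a smooth compactly supported function of $(b,\delta,p)$. The difference is bounded and holomorphic on $\operatorname{Re}m>1$, and vanishes at the integers there. By Blaschke's condition, $\mathcal L_mG_m=(1-1/m)pqD$ for all real $m>1$.

**Step 2: integrating out $p$.** Fix real $j,k<1$ with $m=j+k>1$, and put $\tau=j/m\in(0,1)$. Define

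$$W(p)=p^{-j-1}q^{-k-1},\qquad\Phi(b,\delta)=\int_0^1G_mW\,dp.$$

By (9), the integral converges, $\Phi$ is continuous, and $\Phi=O(\delta)$ as $\delta\to0$, locally uniformly in $b$. Note that

$$(pqW)'=m(p-\tau)W,\qquad\int_0^1pqW\,dp=\mathrm{Beta}(1-j,1-k).$$

Choose smooth cutoffs $0\le\eta_n\le1$, compactly supported in $(0,1)$ and equal to 1 on $[1/n,1-1/n]$, with $pq\,\eta_n'$ uniformly bounded. Test the equation of Step 1 against $\chi(b,\delta)W(p)\eta_n(p)$, where $\chi$ is a test function. The left side is

$$\int G_mW\left[\eta_n(-\partial_\delta+\tau\partial_b)\chi-\frac{pq\,\eta_n'}{m}\,\partial_b\chi\right]db\,d\delta\,dp.$$

Dominated convergence gives

$$(\partial_\delta-\tau\partial_b)\Phi=(1-1/m)\,\mathrm{Beta}(1-j,1-k)\,D.$$

Direct differentiation gives $(\partial_\delta-\tau\partial_b)J(b,\delta,\tau)=\tau(1-\tau)D$. It follows that

$$\Phi(b,\delta)=\left(1-\frac1m\right)\mathrm{Beta}(1-j,1-k)\,\frac{J(b,\delta,\tau)}{\tau(1-\tau)}.\tag{11}$$

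Indeed, the difference of the two sides is continuous and is annihilated by $\partial_\delta-\tau\partial_b$. It is thus constant along each segment on which $b+\tau\delta$ is fixed, and it tends to zero along that segment as $\delta\to0$.

**Step 3: a positive Laplace transform.** Fix $b<0<b+\delta$, and drop $b,\delta$ from the notation. For all $j,k>0$, define

$$H(j,k)=\frac{J(\tau)}{(j+k)\,\tau(1-\tau)},\qquad\tau=\frac j{j+k}.$$

This function is homogeneous of degree $-1$. Tonelli's theorem gives

$$\frac{G_m}{m-1}=\int_0^\infty e^{-(m-1)u}\rho_p([0,e^{-u}))\,du.$$

Let $M$ be the image of the positive measure $e^u\rho_p([0,e^{-u}))(pq)^{-1}du\,dp$ under $(u,p)\mapsto(u+\log p,\ u+\log q)$. It does not depend on $j,k$. Dividing (11) by $m-1$ gives

$$\int e^{-j\alpha-k\beta}M(d\alpha,d\beta)=\mathrm{Beta}(1-j,1-k)\,H(j,k)\tag{12}$$

whenever $j,k<1<j+k$.

We claim that (12) holds on all of $(0,1)^2$. Fix $\tau$, put $(j,k)=m(\tau,1-\tau)$, and let $m_*=1/\max(\tau,1-\tau)>1$. As a function of $m$, the right side is holomorphic on $0<\operatorname{Re}m<m_*$. The left side is $\int e^{-m\xi}dM$ with $\xi=\tau\alpha+(1-\tau)\beta$, and it converges for $1<m<m_*$.

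The part of this integral over $\xi<0$ is holomorphic on $\operatorname{Re}m<m_*$. So the part over $\xi\ge0$ continues holomorphically to $0<\operatorname{Re}m<m_*$. By Landau's theorem, its abscissa of convergence is at most zero. The claim follows from the identity theorem.

**Step 4: removing the Beta factor.** Let $M_\varepsilon$ be $\varepsilon$ times the image of $M$ under multiplication by $\varepsilon$. For any $j,k>0$ and small $\varepsilon$, its Laplace transform is

$$\mathrm{Beta}(1-\varepsilon j,1-\varepsilon k)\,H(j,k),$$

which tends to $H(j,k)$ as $\varepsilon\to0$.

The finite measures $e^{-\alpha-\beta}M_\varepsilon$ thus have uniformly bounded exponential moments near the origin. A subsequence converges weakly, and we write the limit as $e^{-\alpha-\beta}M_0$. The transforms converge on an open set, so the corresponding exponentials are uniformly integrable. Therefore $M_0$ has Laplace transform $H$ on $(0,\infty)^2$.

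By homogeneity of $H$ and uniqueness of Laplace transforms, $M_0(cS)=cM_0(S)$ for all $c>0$ and Borel $S$. As $M_0$ is finite on bounded sets, it has no atom at zero. In polar coordinates, it equals $dr\,\sigma(d\omega)$ for a finite measure $\sigma$ on the unit circle. Finiteness of $H$ on $(0,\infty)^2$ forces $\omega_1,\omega_2\ge0$ for $\sigma$-almost every $\omega$. Integrating over $r$ gives

$$\frac{J(\tau)}{\tau(1-\tau)}=\int\frac{\sigma(d\omega)}{\omega_1\tau+\omega_2(1-\tau)}.$$

**Step 5: the representation.** Put $z=b+\tau\delta$. Each denominator above is an affine function of $z$ that is nonnegative on $[b,b+\delta]$. Its value at $z=0$ is bounded away from zero, uniformly in $\omega$. By the definition of $J$, on $(b,b+\delta)$ the function $R$ is an affine function plus

$$\int\frac{(z-b)(z-b-\delta)}{1+\lambda z}\,\nu'(d\lambda),$$

where $\nu'$ is a finite positive measure on $(b,b+\delta)^\circ$. The integrand differs by an affine function of $z$ from

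$$(1+\lambda b)(1+\lambda(b+\delta))\,\frac{z^2}{1+\lambda z},$$

and the prefactor is nonnegative. This gives the required representation on $(b,b+\delta)$.

The moments of the resulting measure $\nu$ are, up to sign, Taylor coefficients of $R$ at zero. Since $\nu$ has compact support, it does not depend on $b,\delta$. Letting $(b,b+\delta)$ increase to $I$ completes the proof. ∎

### A.3 The Converse in Any Dimension

**Lemma A.3.** *Let $R$ be convex on $\Omega$, and suppose every finitely supported $Z$ in $\Omega$ has the moment property. Then $R$ has the form (2), for any choice of $z_0$.*

We first write $R$ as a signed superposition of functions $(1+\lambda\cdot z)\log(1+\lambda\cdot z)$. The moment property makes this superposition nonnegative on convex functions of $\lambda$, and Strassen's theorem then turns it into a positive mixture.

*Proof.* Translate so that $z_0=0$.

**Step 1: restriction to lines.** Lemma A.2 applies on every line. Suppose the ball of radius $2\varepsilon$ around $z$ lies in $\Omega$, and $|e|=1$. The measure representing $r\mapsto R(z+re)$ is supported on $|\lambda|\le1/(2\varepsilon)$. Its mass is at most

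$$\frac{R(z+\varepsilon e)+R(z-\varepsilon e)-2R(z)}{2\varepsilon^2}.$$

So every pure partial derivative $\partial_i^kR$ is locally bounded. Elliptic regularity for $\sum_i\partial_i^{2k}$ places $R$ in the Sobolev space $H^{2k}_{\mathrm{loc}}$ for every $k$. Hence $R$ is smooth.

Subtract an affine function so that $R(0)=0$ and $\nabla R(0)=0$. For each $z\in\mathbb R^d$, Lemma A.2 gives a measure $\nu_z$ with

$$R(rz)=\int\frac{r^2}{1+rs}\,\nu_z(ds)\qquad\text{whenever }rz\in\Omega.\tag{13}$$

For $k\ge2$, the homogeneous Taylor polynomial of $R$ of degree $k$ at zero is therefore

$$P_k(z)=(-1)^k\int s^{k-2}\nu_z(ds).$$

The bounds on support and mass give $|P_k(z)|\le(C|z|)^k$ on $\mathbb R^d$, with $C$ independent of $k$. By polarisation, this also holds on $\mathbb C^d$ with a larger $C$.

**Step 2: a representing distribution.** The series $\sum_{k\ge2}i^kP_k(z)/(k-2)!$ is entire of exponential type. For real $z$, it equals $-\int e^{-is}\nu_z(ds)$, which has modulus at most $P_2(z)$. By the Paley–Wiener–Schwartz theorem, it equals $\langle\mu,e^{-i\lambda\cdot z}\rangle$ for a compactly supported distribution $\mu$ in the variable $\lambda$.

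Comparing coefficients shows that $\mu$ annihilates affine functions, and that

$$\langle\mu,(\lambda\cdot z)^k\rangle=(-1)^kk(k-1)P_k(z),\qquad k\ge2.$$

Its moments are real, so $\mu$ is real. Fix an open ball $\mathcal B$ containing its support. Since $(1+t)\log(1+t)=t+\sum_{k\ge2}\frac{(-t)^k}{k(k-1)}$, for all small $z$ we have

$$R(z)=\sum_{k\ge2}P_k(z)=\langle\mu,(1+\lambda\cdot z)\log(1+\lambda\cdot z)\rangle.\tag{14}$$

**Step 3: the error curve in terms of $\mu$.** Let $Y$ be any finitely supported random vector, and put $K(\xi)=\log\mathbb Ee^{-\xi\cdot Y}$. Let $Z=\delta Y$. Take $\delta>0$ so small that (14) holds on the convex hull of the values of $Z$, and that $B=1+\lambda\cdot Z\in[1/2,3/2]$ for all $\lambda\in\mathcal B$.

Put $\beta=\mathbb EB$ and $\varphi(s)=\mathbb Ee^{-sB}$. The function $-\log\varphi(s)=s-K(\delta s\lambda)$ has derivative in $[1/2,3/2]$. It has a smooth inverse $s(u,\lambda)$, and $s(u,\lambda)\in[2u/3,2u]$ for $u>0$.

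We use the identity $b\log b=\int_0^\infty(e^{-tb}-1+b(1-e^{-t}))\,t^{-2}dt$, and substitute $t=ms$. Since $-\log\varphi(s)\le s\beta$, Tonelli's theorem gives

$$\begin{aligned}
\mathbb E[\bar B_m\log\bar B_m]-\beta\log\beta
&=\frac1m\int_0^\infty\left(\varphi(s)^m-e^{-ms\beta}\right)\frac{ds}{s^2}\\
&=\int_0^\infty\int_{-\log\varphi(s)}^{s\beta}e^{-mu}\,du\,\frac{ds}{s^2}\\
&=\int_0^\infty e^{-mu}\left(\frac\beta u-\frac1{s(u,\lambda)}\right)du.
\end{aligned}$$

We may apply $\mu$ under the last integral, because $\mu$ has finite order and the $\lambda$-derivatives of the bracket are controlled at both ends:

- Near $u=0$, the function $s(u,\lambda)/u$ is smooth and takes the value $1/\beta$ at $u=0$. So the bracket is smooth up to $u=0$.
- For $u\ge1$, every derivative of $K$ of positive order is bounded. Implicit differentiation then bounds each $\lambda$-derivative of the bracket by a polynomial in $u$.

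As $\beta$ is affine in $\lambda$, (14) yields

$$V_m=\int_0^\infty e^{-mu}\gamma_\delta(u)\,du,\qquad\gamma_\delta(u)=-\langle\mu,1/s(u,\cdot)\rangle.$$

Here $\gamma_\delta$ is continuous, bounded near zero, and of polynomial growth. The image of $e^{-u}\gamma_\delta(u)du$ under $u\mapsto e^{-u}$ is thus a finite signed measure on $[0,1]$. By the moment property, it has the same moments as a positive measure, so the two are equal. Hence $\gamma_\delta\ge0$.

**Step 4: positivity on convex functions.** Evaluate at $u=1/\delta$. The function $\sigma_\delta(\lambda)=\delta\,s(1/\delta,\lambda)$ takes values in $[2/3,2]$ and solves

$$\sigma_\delta=1+\delta K(\sigma_\delta\lambda).$$

By the implicit function theorem, $\sigma_\delta\to1$ in $C^\infty(\mathcal B)$ as $\delta\to0$. Since $\mu$ annihilates constants,

$$0\le\frac{\gamma_\delta(1/\delta)}{\delta^2}=\left\langle\mu,\frac{1-1/\sigma_\delta}{\delta}\right\rangle=\left\langle\mu,\frac{K(\sigma_\delta\lambda)}{\sigma_\delta}\right\rangle\longrightarrow\langle\mu,K\rangle.$$

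As $Y$ was arbitrary, $\mu$ is nonnegative on every function $\lambda\mapsto\log\sum_{i=1}^ne^{b_i+\xi_i\cdot\lambda}$.

This family is invariant under translation. So the convolution $\mu_\varepsilon$ of $\mu$ with a nonnegative mollifier is also nonnegative on it. For small $\varepsilon$, $\mu_\varepsilon$ is a smooth function supported in $\mathcal B$, and it annihilates affine functions. Positive multiples of the functions in the family approximate every finite maximum of affine functions uniformly. Thus $\int\psi\,\mu_\varepsilon\,d\lambda\ge0$ for every convex $\psi$ on $\mathbb R^d$.

**Step 5: a positive representation near zero.** The positive and negative parts of $\mu_\varepsilon$ have the same mass $c$. If $c>0$, Strassen's theorem gives $\Lambda,\Lambda'$ with laws $\mu_\varepsilon^-/c$ and $\mu_\varepsilon^+/c$ such that $T=\Lambda'-\Lambda$ satisfies $\mathbb E[T\mid\Lambda]=0$. For $\psi$ smooth near $\overline{\mathcal B}$, Taylor's formula gives

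$$\langle\mu_\varepsilon,\psi\rangle=c\,\mathbb E\int_0^1(1-r)\,T^\top\nabla^2\psi(\Lambda+rT)\,T\,dr=\int a^\top\nabla^2\psi(\lambda)\,a\;\nu^\varepsilon(da,d\lambda),$$

for a positive measure $\nu^\varepsilon$ on $\{|a|=1\}\times\overline{\mathcal B}$ that does not depend on $\psi$. If $c=0$, take $\nu^\varepsilon=0$.

The mass of $\nu^\varepsilon$ is $\langle\mu_\varepsilon,|\lambda|^2/2\rangle$, which stays bounded as $\varepsilon\to0$. A weak subsequential limit $\nu$ therefore satisfies $\langle\mu,\psi\rangle=\int a^\top\nabla^2\psi\,a\,d\nu$. The Hessian in $\lambda$ of the function in (14) is $zz^\top/(1+\lambda\cdot z)$. So for small $z$,

$$R(z)=\int\frac{(a\cdot z)^2}{1+\lambda\cdot z}\,\nu(da,d\lambda).\tag{15}$$

**Step 6: extension to $\Omega$.** Let $z\in\Omega$, and compare the Taylor coefficients of $r\mapsto R(rz)$ in (13) and (15). This shows that $\nu_z$ is the image of $(a\cdot z)^2\nu$ under $(a,\lambda)\mapsto\lambda\cdot z$. By Lemma A.2, $\nu_z$ is supported on $[-1,\infty)$.

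Fix a countable dense subset of $\Omega$. For $\nu$-almost every $(a,\lambda)$, each $z$ in this subset satisfies $1+\lambda\cdot z\ge0$ or $a\cdot z=0$. If $\lambda\notin\Omega^\circ$, both conditions fail on a nonempty open subset of $\Omega$, which is a contradiction. Hence $\lambda\in\Omega^\circ$ almost everywhere. Taking $r=1$ in (13) now gives (15) on all of $\Omega$. ∎

### A.4 Proofs of the Decompositions

**Proof of Theorem 2.1.** Assume (a). Given $D_r$, the $m$ predictions are i.i.d. By admissibility and Tonelli's theorem, $A$, $B$ and $A^2/B$ are conditionally integrable for almost every $D_r$ and $\nu$-almost every $(a,\lambda)$. Apply (8) conditionally, and integrate over $\nu$ and $D_r$. The affine part of (2) cancels, so

$$\mathrm{Error}_m-\mathbb ER(g_r)=\int t^{m-1}\rho(dt),$$

where $\rho(S)$ is the right side of (4), with $v$ as defined after (8). Taking $m=1$ shows that $\rho$ has mass $\mathrm{MV}+\mathrm{SDV}$. Let $\pi$ be its normalisation, or the uniform measure if the mass is zero. Since $\mathbb ER(g_r)=\mathrm{RDV}+\mathrm{Bias}+\mathrm{Noise}$, we obtain (3).

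Clearly (b) implies (c). Assume (c). Every finitely supported law on $\Omega$ is the law of $g$ in a pipeline with constant $D_r$. For this pipeline, (3) says that $V_m=w_mV_1$, and $V_1\ge0$. This is the moment property, so Lemma A.3 gives (a). If $d=1$, Lemma A.2 gives (a) from two-valued laws alone.

Finally, let $d=1$. Condition (c) holds on $\Omega$ if and only if it holds on every bounded open subinterval, and the same is true of operator convexity. On such a subinterval, rescaled to $(-1,1)$, operator convexity is equivalent to (a) by the representation quoted above. ∎

**Proof of Theorem 2.5.** Apply Theorem 2.1 with $\tilde s$ in the role of the real data. Its real data variance is

$$\mathbb ER(g_{\tilde s})-R(\bar g)=\mathrm{DPVAR}+\mathrm{RDV}.$$

Since $g_r=\mathbb E[g_{\tilde s}\mid D_r]$, Jensen's inequality gives $\mathrm{DPVAR}\ge0$. The same substitution in Theorem 2.3 and Corollary 2.4 gives the remaining claims. ∎

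### A.5 Proof of Theorem 2.3

The case $m=1$ is trivial, so let $m\ge2$. Each bound is a linear inequality between $V_m$ and $V_1$. It is preserved by integrating over $D_r$ and by taking positive mixtures of risks. It therefore suffices to treat one function $A^2/B$ in (i), and $-\log z$ in (ii).

**Part (i).** Subtracting a multiple of $B$ from $A$ changes $A^2/B$ by a linear function, and rescaling $B$ multiplies it by a constant. So we may assume $\mathbb EA=0$ and $\mathbb EB=1$. Then $1/\kappa\le b\le1$. Put

$$r_i=A_i/B_i,\qquad S=\sum_{i=1}^mB_i,\qquad W=\tfrac12B_1B_2(r_1-r_2)^2.$$

We have $\mathbb EW=\mathbb E[Br^2]=V_1$, which we may assume is positive. The identity

$$\sum_iB_ir_i^2-\frac{(\sum_iB_ir_i)^2}{S}=\sum_{i<j}\frac{B_iB_j(r_i-r_j)^2}{S}$$

gives

$$V_1-V_m=(m-1)\,\mathbb E[W/S].\tag{16}$$

For the lower bound, $(B-b)(\kappa b-B)\ge0$ implies $\mathbb EB^2\le(1+\kappa)b-\kappa b^2$. Hence

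$$\mathbb E[W(B_1+B_2)]=\mathbb E[B^2r^2]+V_1\mathbb EB^2\le\left((2\kappa+1)b-\kappa b^2\right)V_1\le(\kappa+1)V_1.$$

The last step uses $(1-b)(\kappa+1-\kappa b)\ge0$. It follows that $\mathbb E[WS]\le(m-1+\kappa)V_1$. By Cauchy–Schwarz,

$$\mathbb E[W/S]\ge\frac{V_1^2}{\mathbb E[WS]}\ge\frac{V_1}{m-1+\kappa}.$$

For the upper bound, note that

$$\mathbb E[A_1A_2/S]=\int_0^\infty(\mathbb E[Ae^{-sB}])^2(\mathbb Ee^{-sB})^{m-2}ds\ge0.$$

Put $T=S-B_1$. Expanding $W$ in (16), and using symmetry and Jensen's inequality, gives

$$V_1-V_m\le\mathbb E\left[B_1r_1^2\frac{T}{B_1+T}\right]\le V_1\,\mathbb E\frac{T}{b+T}\le V_1\frac{m-1}{m-1+1/\kappa}.$$

**Part (ii).** Let $Z\in[b,\kappa b]$. Write $Z=Q(U)$, with $U$ uniform on $(0,1)$ and $Q$ monotone. For $\tau\in(0,1]$, put $z_\tau=\tau^{-1}\int_0^\tau Q(u)\,du$. Let $Z_\tau$ equal $z_\tau$ when $U\le\tau$, and $Q(U)$ otherwise.

Let $F_m(\tau)$ be the expected logarithm of the sum of $m$ independent copies of $Z_\tau$. This function is locally Lipschitz, and $F_m(1)-F_m(0+)=V_m$. At a continuity point of $Q$, every smooth $\chi$ satisfies

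$$\frac{d}{d\tau}\mathbb E\chi(Z_\tau)=\chi(z_\tau)+\chi'(z_\tau)(Q(\tau)-z_\tau)-\chi(Q(\tau)).$$

Applying this to each of the $m$ copies gives

$$V_m=\int_0^1m\,\mathbb E\,h\!\left(\frac{Q(\tau)-z_\tau}{z_\tau+T_\tau}\right)d\tau,\qquad V_1=\int_0^1h(t_\tau)\,d\tau,\tag{17}$$

where $T_\tau$ is a sum of $m-1$ independent copies of $Z_\tau$, and $t_\tau=Q(\tau)/z_\tau-1$.

The function $c_m$ is increasing on $(-1,\infty)$. Indeed, $c_m(t)$ is the average of the increasing function $(1+s)/(m+s)$ over the interval between $0$ and $t$, with weight $|h'(s)|$.

First choose $Q$ nondecreasing. Then $Z_\tau\ge z_\tau$ and $0\le t_\tau\le\kappa-1$. The argument of $h$ in the first integral of (17) lies in $[0,t_\tau/m]$, where $h$ is increasing. So

$$V_m\le\int_0^1m\,h(t_\tau/m)\,d\tau\le c_m(\kappa-1)V_1.$$

Next choose $Q$ nonincreasing. Then $Z_\tau\le z_\tau$ and $1/\kappa-1\le t_\tau\le0$. The argument now lies in $(-1,t_\tau/m]$, where $h$ is decreasing. So

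$$V_m\ge\int_0^1m\,h(t_\tau/m)\,d\tau\ge c_m(1/\kappa-1)V_1.$$

**Sharpness.** For $\kappa=1$ the lower and upper bounds coincide, so let $\kappa>1$. Let $D_r$ be constant, and let $Z$ equal $z'$ with probability $\varepsilon$ and $z$ otherwise. For smooth $R$,

$$\lim_{\varepsilon\to0}\frac{V_m}{\varepsilon}=m\left[R\!\left(z+\frac{z'-z}{m}\right)-R(z)\right]-R'(z)(z'-z).$$

For (i), take $R(z)=1/z=2-z+(z-1)^2/z$, so that $B=Z$. Then

$$1-\frac{V_m}{V_1}\to\frac{m-1}{m-1+z'/z}.$$

For (ii), take a deterministic label, and let $Z$ be its predicted probability, with $z,z'\in(0,1)$. Then $V_m/V_1\to c_m(z'/z-1)$. Choosing $z'/z=\kappa$ and $z'/z=1/\kappa$ gives all four bounds in the limit. ∎
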